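# The cost of allowing ties in a minimally informative Bayesian analysis

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how much worst-case risk a Bayesian analysis of $k$ normal means, with known unit variance, must accept in order to recognize ties. We require every true tie to receive expected posterior probability at least $q$, wherever the means lie. Under the limit of Dirichlet process model with a flat base measure, the maximum squared error risk of the posterior mean then exceeds the minimax risk by at least a constant multiple of $kq$. We show that the smallest excess over all priors, proper or improper, is
$$\min\{k^3e^{-2\pi/q^2},\;k\,e^{-\pi/(2q^2)}\},$$
up to a factor $\exp\{o(q^{-2})\}$ as $q\to0$, uniformly in $k\ge2$. Translation invariant priors built from random lattices attain this rate. For fixed $k\ge3$, the largest $q$ that an exactly minimax analysis can guarantee on a ball of radius $R$ is asymptotic to $(\pi/\log R)^{1/2}$.

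*Keywords*: Compound decision problem; Dirichlet process; Improper prior; Local mass; Minimax estimation; Multiple comparisons

## 1. Introduction

The flat prior on a vector of normal means gives a minimax estimator, but it never allows two means to be equal. Bush *et al.* (2010) introduced the limit of Dirichlet (LIMDIR) process model to combine a minimally informative analysis with positive posterior probability for every pattern of ties. One posterior then serves both for the compound decision problem and, as in Gopalan and Berry (1998), for multiple comparisons. The model has one parameter, the local mass. They suggested eliciting it through the expected posterior probability that two means are equal when they really are.

This suggestion leads to an extremal problem. Once that probability has been fixed, how close can an analysis stay to the risk guarantee of the flat prior? We find the exponential rate for small values of the probability, simultaneously for every number of treatments. The LIMDIR model can be improved exponentially while keeping translation invariance, a proper posterior and positive probability for all partitions. A lower bound, valid for every prior, shows that the improved rate is the best possible.

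Section 2 sets up the problem and compares the LIMDIR model with a simple lattice prior. Section 3 proves the lower bound, and Section 4 constructs priors that match it. Section 5 treats exactly minimax analyses, and Section 6 concludes. Two calculations are in Appendix A.

## 2. Ties and risk in the compound decision problem

We observe $X\sim N(t,I_k)$, $k\ge2$. A balanced one-way layout with known variance reduces to this case. We write $t$ for the true mean vector and $\theta$ for the parameter under a prior or posterior. The $N(0,vI)$ density, in any dimension, is $\phi_v$, and $\phi=\phi_1$.

A *prior* is a non-zero Borel measure $\Pi$ on $\mathbf R^k$ whose marginal $m=\phi*\Pi$ is finite everywhere. The posterior is then proper, with mean $\hat\theta=X+\nabla\log m(X)$.

*Definition 1.* The *excess risk* and the *tie support* of $\Pi$ are
$$\varepsilon(\Pi)=\sup_t E_t|\hat\theta-t|^2-k,\qquad q(\Pi)=\min_{i\ne j}\ \inf_{t:\,t_i=t_j}E_t\,\Pi(\theta_i=\theta_j\mid X).$$

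The minimax risk is $k$, so $\varepsilon(\Pi)\ge0$, with equality exactly when $\hat\theta$ is minimax. If $\log m$ has bounded first and second derivatives, as it does wherever we use the formula, Stein's (1981) identity gives
$$E_t|\hat\theta-t|^2-k=E_t\Big(\frac{2\Delta m}{m}-\frac{|\nabla m|^2}{m^2}\Big)\le 2E_t\frac{\Delta m}{m}.\tag{1}$$

The closest earlier problems are the restricted Bayes problems of Hodges and Lehmann (1952) and Bickel (1983, 1984), which balance maximum risk against Bayes risk or risk under a submodel. Priors on a lattice appear in that literature through the conjecture of Mallows (1978); see Johnstone (1994). Our constraint is on the posterior itself, and it applies to all $k(k-1)/2$ hypotheses at once. Yang (2005) showed that consistent model selection is incompatible with minimax rate estimation, whereas we study small selection probabilities and risk very near the minimax value.

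George (1986) and Bhagwat *et al.* (2026) obtained minimax rules that shrink towards several targets. The harmonic and rescaled Strawderman priors used for this purpose have densities, and so give ties probability 0. Lee *et al.* (2014) developed priors that preserve local mass, and Ignatiadis and Kankanala (2026) studied Dirichlet process rules for the compound decision problem. We know of no earlier determination of the trade-off in definition 1 for small tie support, even when $k=2$.

### 2.1. The limit of Dirichlet process model

The LIMDIR prior $\Pi_M$ is a sum over partitions. A partition with $p$ clusters, of sizes $c_1,\dots,c_p$, contributes $M^p\prod_l\Gamma(c_l)$ times Lebesgue measure on the $p$ cluster locations.

*Proposition 1.* For all $M>0$ and $k\ge2$, $\ \varepsilon(\Pi_M)\ge e^{-5/2}\lfloor k/2\rfloor\,q(\Pi_M)$.

*Proof.* First take $k=2$. Put $y=(x_1-x_2)/\sqrt2$ and $\beta=1/(2M\sqrt\pi)$. Then $m\propto1+\beta e^{-y^2/2}$, and the posterior probability of a tie is $w=\beta e^{-y^2/2}/(1+\beta e^{-y^2/2})$. The integrand in the equality in (1) is
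$$w(2y^2-2-y^2w)\ge w(y^2-2)\ge\beta' e^{-y^2/2}(y^2-2),\qquad \beta'=\beta/(1+\beta/e).$$
The last step holds because $we^{y^2/2}$ increases with $y^2$ and equals $\beta'$ at $y^2=2$. When $y\sim N(\sqrt{10},1)$, the right-hand side has mean $\beta' e^{-5/2}/\sqrt2$. Under a true tie, Jensen's inequality gives $Ew\le(\beta/\sqrt2)/(1+\beta/\sqrt2)\le\beta'/\sqrt2$. This proves the case $k=2$.

For general $k$, group the treatments into pairs and at most one singleton, and move the groups apart. Partitions that join different groups lose posterior weight at a Gaussian rate. Thus, for fixed $X-t$, the estimation errors and tie probabilities converge to those of separate analyses of the groups. Apply Fatou's lemma to the risk and bounded convergence to the tie support. $\square$

### 2.2. A lattice prior

Fix a frequency $\Omega$, and write throughout
$$a=e^{-\Omega^2/2}.$$
Let $\mu_U$ put mass $2\pi/\Omega$ at each point of $U+(2\pi/\Omega)\mathbf Z$, with $U$ uniform on $[0,2\pi/\Omega]$. The *rigid lattice prior* is $\Pi=E\mu_U^{\otimes k}$. It is exchangeable and invariant under a common shift of the means, and every partition has positive posterior probability. Poisson summation gives
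$$\phi_v*\mu_U(x)=\sum_{n\in\mathbf Z}a^{vn^2}e^{\mathrm in\Omega(x-U)}.\tag{2}$$
This near-flatness of a smoothed lattice is familiar; see Micciancio and Regev (2007) and, for related approximations by discrete mixtures, Ma *et al.* (2024).

*Proposition 2.* For $\Omega\ge3$ and all $k\ge2$, the rigid lattice prior satisfies
$$\varepsilon(\Pi)\le13k\Omega^2a^2,\qquad q(\Pi)\ge(1-2.5a^{1/2})(\pi/2)^{1/2}/\Omega.$$

*Proof.* With the other observations fixed, $m$ is proportional to $1+Z(x_i)$, where $Z(x)=\sum_{n\ne0}c_na^{n^2}e^{\mathrm in\Omega x}$ and $|c_n|\le1$. Hence $|Z|\le2.001a$ and $|Z''|\le2.001\Omega^2a$. Averaging over $X_i$ multiplies the $n$th term by a further $a^{n^2}$, so $|EZ''(X_i)|\le2.001\Omega^2a^2$. Now use $Z''/(1+Z)=Z''-ZZ''/(1+Z)$ in (1).

For the second claim,
$$\Pi(\theta_i=\theta_j\mid x,U)=\frac{2\pi}{\Omega}\,\phi_2(x_i-x_j)\,\frac{\phi_{1/2}*\mu_U\{(x_i+x_j)/2\}}{\phi*\mu_U(x_i)\;\phi*\mu_U(x_j)}.\tag{3}$$
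By (2) the last ratio is at least $1-2.5a^{1/2}$. Under a true tie, $E\phi_2(X_i-X_j)=(8\pi)^{-1/2}$. $\square$

The gain is already large at moderate tie support. With $\Omega=3.9$, the lattice prior has tie support above $0.3$ and excess risk below $0.00005k$. For even $k$, any LIMDIR prior with tie support at least $0.3$ has excess risk above $0.012k$.

## 3. A lower bound for all priors

The argument has two parts. Small excess risk forces the residuals $X_i-\theta_i$ of a posterior draw to behave almost like fresh normal noise. We can then deconvolve a Fejér kernel and use it to count ties, a device that Montgomery (1973) used to count multiple zeros of the zeta function. In this section $C$ denotes an absolute constant.

For $L\ge3$ and $i\ne j$, draw a common value $t_i=t_j$ from $N\{0,(L^2-1)/2\}$, and draw the other means independently from $N(0,L^2-1)$. Let $\bar q_{ij}$ be the resulting mean of $\Pi(\theta_i=\theta_j\mid X)$. Let $\bar q_L$ be the average of $\bar q_{ij}$ over pairs, so that $q(\Pi)\le\bar q_L$.

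*Lemma 1.* Let $L\ge3$, $\Omega\ge1$ and $A=e^{\Omega^2/2}$. If $\varepsilon(\Pi)\le k/L^2$, then
$$\bar q_L\le\frac{(\pi/2)^{1/2}}{\Omega}+C\delta,\qquad \delta=L^{-1/2}+(\log L)^2\Big\{\frac AL+\frac{A^2}{(kL)^{1/2}}\Big\}.$$

*Proof.* We may assume that $\delta\le1$. Let $p$ be the $N(0,L^2I)$ density. Let $Q$ be the joint law under which $x$ has density $p$ and $\theta$ is drawn from $\Pi(\cdot\mid x)$.

*Step 1: resampling an observation.* Under the prior $N\{0,(L^2-1)I\}$, the Bayes rule is $x+\nabla\log p$ and the Bayes risk is $k-k/L^2$. As in Brown (1971), the average risk of $\hat\theta$ exceeds this by the mean squared distance between the two rules. Therefore
$$E_Q|\nabla\log(m/p)|^2\le2k/L^2.$$

Form $Q_i$ from $Q$ by replacing $x_i$ with $\theta_i$ plus an independent standard normal variable. Write $D(Q,Q')$ for the $L^2$ distance between square roots of densities, and put $D_i=D(Q,Q_i)$. Under $Q$, the density of $x_i$ given all other variables is $g^2(x_i)\phi(x_i-\theta_i)$, with $g\propto(p/m)^{1/2}$. The Gaussian Poincaré inequality states that $\operatorname{var}(g)\le E(g'^2)$ under $N(\theta_i,1)$ (Chernoff, 1981). Under that law $Eg^2=1$, so
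$$E(g-1)^2=2(1-Eg)\le2\operatorname{var}(g)\le\tfrac12E[g^2\{\partial_i\log(m/p)\}^2].$$
Averaging over the conditioning variables and summing gives
$$\sum_iD_i^2\le k/L^2,\qquad\sum_iD_i\le k/L.\tag{4}$$

For bounded $F$, with $D=D(Q,Q')$ and $\|\cdot\|_Q$ the $L^2(Q)$ norm,
$$\|F\|_{Q'}\le\|F\|_Q+D\sup|F|,\tag{5}$$
$$|E_{Q'}F-E_QF|\le2D\|F\|_Q+D^2\sup|F|.\tag{6}$$
The first is the triangle inequality. The second follows by applying $v^2-u^2=2u(v-u)+(v-u)^2$ to the root densities.

Put $T=2(\log L)^{1/2}$ and $I_j=1\{|x_j-\theta_j|\le T\}$. Since $Q_j(I_j=0)\le L^{-2}$, (4) and (5) give
$$\sum_jQ(I_j=0)\le4k/L^2.\tag{7}$$

*Step 2: kernels and local counts.* Let $\kappa(\xi)=(\Omega-|\xi|)_+/\Omega^2$ and
$$K_v(s)=\int e^{\mathrm i\xi s+v\xi^2/2}\kappa(\xi)\,d\xi,\qquad v=0,1,2.$$
Then $K_0\ge0$ and $K_0(0)=1$. For $v=1,2$ we have $\phi*K_v=K_{v-1}$ and
$$|K_v(s)|\le CA^v/(1+s^2).\tag{8}$$
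Indeed $|K_v|\le A^v$, and the second distributional derivative of $e^{v\xi^2/2}\kappa$ has total mass at most $CA^v$. The latter follows from $e^{v\xi^2/2}\le A^ve^{-(\Omega-|\xi|)/2}$ on $[-\Omega,\Omega]$.

Put $\rho=k/L$ and $B=C_1(\rho+\log L)$. For a large absolute constant $C_1$, the event
$$G=\Big\{\sup_s\sum_i\frac1{1+(x_i-s)^2}\le B\Big\}$$
fails with probability at most $(kL)^{-10}$. To see this, note that the supremum is at most $C$ times the largest number of observations within distance 1 of an observation. Given $x_i$, the number of others within that distance is binomial with mean at most $\rho$, and it exceeds $u$ with probability at most $e^{2\rho-u}$. Take $u=2\rho+11\log(kL)$ and use $\log k\le\rho+\log L$.

Define $G_i\supset G$ by omitting the $i$th term of the sum. It has the same probability under $Q$ and $Q_i$.

*Step 3: counting ties.* We compare, in order, the $Q$-expectations of
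$$\sum_{i\ne j}K_2(x_i-x_j),\quad\sum_{i\ne j}K_1(x_i-\theta_j),\quad\sum_{i\ne j}I_jK_1(x_i-\theta_j),\quad\sum_{i\ne j}I_jK_0(\theta_i-\theta_j).$$
In each comparison, the complements of $G$ or of the $G_i$ contribute at most $Ck^2A^2(kL)^{-10}$ in total. The remaining contributions are as follows.

(a) Let $F_j=\sum_{i\ne j}K_2(x_i-x_j)$. Its $Q_j$-expectation is $E_Q\sum_{i\ne j}K_1(x_i-\theta_j)$. Under $Q$, given $x_j$, its mean is at most $k\int e^{\xi^2-L^2\xi^2/2}\kappa\le C\rho$ in absolute value. Its conditional variance is at most $CA^4\rho$, by (8). On $G_j$ we have $|F_j|\le CA^2B$. Apply (6) to $F_j1_{G_j}$ and sum by using (4). The contribution to the first difference is at most
$$Ck\{(\rho+A^2\rho^{1/2})/L+A^2B/L^2\}.$$

(b) On $G$ we have $\sum_i|K_1(x_i-\theta_j)|\le CAB$. By (7), the contribution to the second difference is at most $CkAB/L^2$.

(c) Let $F_i'=\sum_{j\ne i}I_jK_1(x_i-\theta_j)$. Its $Q_i$-expectation is $E_Q\sum_{j\ne i}I_jK_0(\theta_i-\theta_j)$. By (8),
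$$|F_i'|\le CAT^2\sum_{j\ne i}\{1+(x_i-x_j)^2\}^{-1}.$$
Under $Q$, given $x_i$, the last sum has mean and variance at most $C\rho$. On $G_i$ it is at most $B$. By (4) and (6), the contribution to the third difference is at most
$$CkAT^2\{(\rho+\rho^{1/2})/L+B/L^2\}.$$

Since $\rho L^2=kL$ and $\delta\le1$, each of these errors is at most $Ck\rho\delta$. Also
$$E_QK_2(x_1-x_2)=\int e^{-(L^2-1)\xi^2}\kappa(\xi)\,d\xi\le\frac{\sqrt\pi}{\Omega(L^2-1)^{1/2}}.$$
Let $\tau$ be the average over pairs of $Q(\theta_i=\theta_j)$. The indicator of a tie is at most $I_jK_0(\theta_i-\theta_j)+1-I_j$. Using (7) once more, we obtain
$$L\tau\le\sqrt\pi/\Omega+C\delta.\tag{9}$$

*Step 4: return to the tie support.* Put $y=(x_i-x_j)/\sqrt2$. The law of $X$ that defines $\bar q_{ij}$ has density $L\exp\{-(1-L^{-2})y^2/2\}$ relative to $p$. Thus $\bar q_{ij}=LE_QF$, where
$$F=1\{\theta_i=\theta_j\}\exp\{-(1-L^{-2})y^2/2\}.$$
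Resampling cannot increase Hellinger distance. Hence resampling both $x_i$ and $x_j$ moves $Q$ by at most $D_i+D_j$. Afterwards $F$ has mean $(2-L^{-2})^{-1/2}Q(\theta_i=\theta_j)$. Apply (5) to $F^{1/2}$, with the roles of the two laws exchanged, and use Minkowski's inequality over pairs. This gives
$$\bar q_L^{1/2}\le\{(2-L^{-2})^{-1/2}L\tau\}^{1/2}+2L^{-1/2}.$$
Squaring and using (9) completes the proof. $\square$

Define
$$r_k(q)=\min\{k^3e^{-2\pi/q^2},\ k\,e^{-\pi/(2q^2)}\}.$$

*Theorem 1.* There is an absolute constant $q_0>0$ such that, for all $k\ge2$ and $0<q\le q_0$, every prior with $q(\Pi)\ge q$ satisfies $\varepsilon(\Pi)\ge q^{31}r_k(q)$.

*Proof.* Put $\Omega_0=(\pi/2)^{1/2}/q$ and $\Omega=\Omega_0+1/\Omega_0$. Then $(\pi/2)^{1/2}/\Omega\le q-q^3/\pi$, and $A$ is within a constant factor of $e^{\pi/(4q^2)}$. Take $L=q^{-15}\max(A,A^4/k)$. Uniformly in $k$, we have $\log L\le Cq^{-2}$ and $\delta\le Cq^{7/2}$.

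If $\varepsilon(\Pi)\le k/L^2$, lemma 1 gives $q(\Pi)<q$ for small $q$. Hence
$$\varepsilon(\Pi)>q^{30}\min(kA^{-2},k^3A^{-8})\ge q^{30}r_k(q)/C.\qquad\square$$

## 4. Priors that attain the bound

The rigid lattice matches the second term of $r_k(q)$. To match the first we make two changes. We let the phase of the lattice drift, so that only nearby treatments interact. We then add a weak attraction between treatments, which lowers the risk where those interactions occur.

Fix $\eta\in(0,1/3)$, put $W=a^{-\eta}$ and take $\Omega$ sufficiently large. Constants in this section and in Appendix A may depend on $\eta$, but not on $k$. The notation $O^*(z)$ means a quantity that is bounded in absolute value by $C\Omega^Cz$. In particular $O^*(1)=o(W)$.

### 4.1. A lattice with drifting phase

Let $U_l$, $l\in\mathbf Z$, be independent and uniform on $\mathbf R/2\pi\mathbf Z$, and let $V$ be independently uniform on $[0,W]$. Let $d_l\in[0,2\pi)$ represent $U_{l+1}-U_l$. Fix a smooth function $\chi$ on $[0,1]$ that is 0 near 0 and 1 near 1. Define, modulo $2\pi$,
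$$\psi(s)=\Omega s+U_l+d_l\chi(u)\qquad\text{when } s=V+(l+u)W,\quad0\le u<1.$$
Then $\psi$ is smooth, and the $r$th derivative of $\psi(s)-\Omega s$ is $O(W^{-r})$ for each $r\ge1$. Let $\mu$ put mass $2\pi/\psi'(s)$ at each $s$ with $\psi(s)=0$ modulo $2\pi$. Write $\zeta(ds)=\mu(ds)-ds$.

The random measure $\mu$ is stationary. Its atoms have mass $(2\pi/\Omega)\{1+o(1)\}$, and each unit interval has mass between $1/2$ and 2. For a Schwartz function $F$, Poisson summation after a change of variable gives
$$\int F\,d\zeta=\sum_{n\ne0}\int F(s)e^{\mathrm in\psi(s)}\,ds.\tag{10}$$
Given $V$, each $\psi(s)$ is uniform, because $U_l$ and $d_l$ are independent. Moreover $\psi(s)$ depends only on the phases at the two neighbouring nodes. We therefore have the following property.

(P) Given $V$, the mean of $\mu$ is Lebesgue measure, and the restrictions of $\mu$ to sets that are more than $2W$ apart are independent.

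The drift does not spoil the accuracy in (2). The next lemma is proved in Appendix A.

*Lemma 2.* For each fixed integer $r\ge0$ and $v\in\{1/2,1,2\}$, uniformly in $c$ and in the realization of $\mu$,
$$\int(s-c)^r\phi_v(s-c)\,\zeta(ds)=O^*(a^v).$$

### 4.2. The prior and its risk

Put $J=a^4W^2$, and suppose for now that $kJ\le a$. In particular $k\le a^{-3}$. Fix a smooth, even, convex function $b\ge0$ such that $b''$ has compact support and equals 1 on $[-12,12]$. Define
$$H(\theta)=\exp\Big\{-JW\sum_{i<j}b\Big(\frac{\theta_i-\theta_j}{W}\Big)\Big\},\qquad\Pi(d\theta)=H(\theta)\,E\prod_{i=1}^k\mu(d\theta_i).\tag{11}$$
The function $H$ is a smoothed form of McGuire's (1964) bound state for attracting particles on a line. The cubic binding energy of that state corresponds to the factor $k^3$ in $r_k(q)$. We have $|\partial_i\log H|\le CkJ\le Ca$, $\ \partial_i^2H/H=O(a)$ and
$$\frac{\partial_i^2H}{H}\le Ck^2J^2-a^4W\,\#\{j\ne i:|\theta_i-\theta_j|\le12W\}.\tag{12}$$

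For a set $S$ of indices, define $\Pi^S$ by replacing $\mu(d\theta_j)$ with $d\theta_j$ in (11) for $j\in S$. Write $E^S$ for the corresponding posterior expectation. Given $\mu$ and the other means, the posterior of $\theta_j$ has density proportional to $H(\theta)\phi(x_j-\theta_j)$ with respect to $\mu$ or Lebesgue measure. The bounds on $\partial_j\log H$ and on the masses of unit intervals give
$$E^S[\exp\{(\theta_j-x_j)^2/4\}\mid x]\le C\qquad\text{for all }S,\ j,\ x.\tag{13}$$

Fix $t$ and set
$$Y_i=(\theta_i-X_i)^2-1-\frac{\partial_i^2H(\theta)}{H(\theta)},\qquad T_i(S)=E_tE^S(Y_i\mid X).$$
The main estimate is a replacement bound of Lindeberg type. It is also proved in Appendix A.

*Lemma 3.* If $kJ\le a$, $i\ne j$ and $i,j\notin S$, then $T_i(S)-T_i(S\cup\{j\})=O^*(a^4)$, uniformly in $k$, $t$ and $S$.

*Theorem 2.* For each $\eta\in(0,1/3)$ there is $q_\eta>0$ with the following property. For all $0<q\le q_\eta$ and $k\ge2$, there is a prior with
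$$q(\Pi)\ge q,\qquad\varepsilon(\Pi)\le e^{16\eta/q^2}r_k(q).$$
The prior is exchangeable and invariant under a common shift of the means, and it gives every partition positive posterior probability.

*Proof.* Suppose first that $kJ\le a$, and consider prior (11). It has the three stated properties, since $\mu$ is stationary and has infinitely many atoms.

*Risk.* Fix $t$ and $i$. Let
$$S_i=\{j\ne i:|t_j-t_i|\le10W\},\qquad\mathcal B=\{\theta:\max_l|\theta_l-t_l|\le W\}.$$
By (P), the measures $\Pi^{S_i}$ and $\Pi^{S_i\cup\{i\}}$ coincide on $\mathcal B$. Under the second, $Y_i$ has posterior mean 0, by two integrations by parts in $\theta_i$.

Outside an event of probability at most $ke^{-W^2/8}$, we have $\max_l|X_l-t_l|\le W/2$. For such data, (13) shows that every $\Pi^S$ gives $\mathcal B^c$ posterior probability at most $Cke^{-W^2/16}$. It also shows that $Y_i$ has bounded posterior second moment for all data. Since $k\le a^{-3}$ and $W=a^{-\eta}$, these probabilities are smaller than any fixed power of $a$. The Cauchy–Schwarz inequality now gives $T_i(S_i)=O(a^{10})$.

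Applying lemma 3 once for each member of $S_i$, we obtain
$$T_i(\emptyset)=|S_i|\,O^*(a^4)+O(a^{10}).$$
The ratio $\partial_i^2m/m$ is the posterior mean of $Y_i+\partial_i^2H/H$. On $\mathcal B$, the count in (12) is at least $|S_i|$. Therefore
$$E_t\frac{\partial_i^2m}{m}\le|S_i|\{O^*(a^4)-a^4W/2\}+Ck^2J^2+O(a^{10})\le Ck^2J^2.$$
By (1), $\varepsilon(\Pi)\le Ck^3a^8W^4$.

*Tie support.* Let $t_i=t_j$, and condition on $\mu$ and the other means. Put $u=\theta_i-t_i$ and $w=\theta_j-t_j$. Let $h(u,w)$ be $H$ divided by its value at $u=w=0$. Then $|h-1|\le Cae^{2|u|+2|w|}$.

Suppose that $X_i$ and $X_j$ are within $3\Omega$ of $t_i$. Replacing $h$ by 1 changes the numerator and denominator of the conditional tie probability by relative amounts $O(ae^{12\Omega})=o(1)$. The calculation in (3), with lemma 2 in place of (2), shows that this probability is
$$\{1+o(1)\}(2\pi/\Omega)\,\phi_2(X_i-X_j),$$
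uniformly in the conditioning variables. Hence $q(\Pi)\ge\{1-o(1)\}(\pi/2)^{1/2}/\Omega$.

*Choice of prior.* Take $\Omega=(1-\eta)(\pi/2)^{1/2}/q$. If $kJ\le a$, use whichever of prior (11) and the rigid lattice prior has the smaller excess risk. If $kJ>a$, use the rigid lattice prior, and note that $ka^2<k^3a^8W^4$. In both cases, for small $q$, the tie support is at least $q$ and
$$\varepsilon(\Pi)\le C\Omega^2W^4\min(k^3a^8,ka^2)\le C\Omega^2e^{5\pi\eta/q^2}r_k(q).$$
Since $5\pi<16$, the result follows. $\square$

Theorems 1 and 2 together give
$$\inf\{\varepsilon(\Pi):q(\Pi)\ge q\}=r_k(q)\exp\{o(q^{-2})\}$$
as $q\to0$, uniformly in $k\ge2$.

## 5. Minimax analyses

By theorem 1, no minimax posterior mean comes from a prior with positive tie support on the whole space. We therefore restrict the requirement on ties to a ball, while still demanding minimaxity everywhere. Define $q_R(\Pi)$ as in definition 1, with the infimum restricted to $|t|\le R$.

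*Theorem 3.* For each fixed $k\ge3$, as $R\to\infty$,
$$\sup\{q_R(\Pi):\varepsilon(\Pi)=0\}\sim(\pi/\log R)^{1/2}.$$

*Proof.* Constants may now depend on $k$.

*Upper bound.* Apply lemma 1 with $L=R/\log R$ and $A=L^{1/4}/(\log L)^2$. Then $\Omega^2\sim(\log R)/2$ and $\delta=O\{(\log R)^{-2}\}$. The means that define $\bar q_L$ fall outside the ball with probability at most $k/(\log R)^2$. Hence $q_R(\Pi)\le\{1+o(1)\}(\pi/\log R)^{1/2}$, uniformly over priors with $\varepsilon(\Pi)=0$.

*Construction.* Fix $\eta\in(0,1/3)$ and choose $\Omega$ so that $R=a^{-4}W^{-3}$. In particular $R\ge a^{-3}$. With $\mu$ as in Section 4.1, put $\Pi_0=E\mu^{\otimes k}$ and $\sigma(d\theta)=\Pi_0(d\theta)-d\theta$. Let $g(\theta)=g_0(\theta/R)$, where $g_0$ is a fixed smooth function with values in $[0,1]$, equal to 1 on the ball of radius 2 and to 0 outside the ball of radius 3. By (P), the signed measure $g\sigma$ is supported in
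$$\mathcal A=\{\theta:|\theta|\le3R,\ \min_{i<j}|\theta_i-\theta_j|\le3W\}.$$

Let $\mathcal A^+$ be the $2W$-neighbourhood of $\mathcal A$. Let $F\ge0$ be the Newtonian potential with $-\Delta F=a^4W1_{\mathcal A^+}$. A ball of radius $r$ meets $\mathcal A^+$ in volume at most $C\min(r^k,Wr^{k-1},WR^{k-1})$. Integrating the kernels $|\cdot|^{2-k}$ and $|\cdot|^{1-k}$ gives
$$F\le Ca^4W^2R=C/W,\qquad|\nabla F|\le Ca^4W^2\log R\le a^2.$$
Our prior is the positive measure
$$\Pi(d\theta)=(1-g+F)\,d\theta+g\,\Pi_0(d\theta).$$
Its marginal is $m=1+\phi*F+z$, where $z=\phi*(g\sigma)$.

*Risk.* Expand $\mu=ds+\zeta$ in each coordinate of $\Pi_0$. Terms with a single $\zeta$ have mean zero, so every term of $\sigma$ has at least two factors $\zeta$. About any point $c$, the function $g$ equals its linear Taylor polynomial up to $O(a^6|\theta-c|^2)$. Also $|\sigma|$ gives bounded mass to unit cubes. Lemma 2, with $v=1$ and then $v=2$, gives uniformly
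$$z=O^*(a^2),\qquad\Delta z=O^*(a^2),\qquad E_t\Delta z(X)=O^*(a^4).$$
Thus $m=1+o(1)$ uniformly, and $m(X)=1+\phi*F(t)+O^*(a^2)(1+|X-t|)$. It follows that $E_t(\Delta z/m)=O^*(a^4)$.

Let $P(t)$ be the probability of $\mathcal A^+$ under $N(t,2I)$. Then
$$E_t(\Delta m/m)\le-a^4WP(t)/2+E_t(\Delta z/m).\tag{14}$$
Let $d$ be the distance from $t$ to $\mathcal A$. If $d\le W$, then $P(t)\ge1/2$ and the right-hand side of (14) is negative.

If $d>W$, we use instead
$$|E_t(\Delta z/m)|\le C\int_{\mathcal A}(1+|\theta-t|^2)\phi_2(\theta-t)\,|\sigma|(d\theta)\le Cd^{k+2}e^{-d^2/4}.$$
The set $\mathcal A^+$ contains a unit ball that lies within distance $d-W/2$ of $t$. Hence $P(t)\ge C^{-1}e^{-d^2/4+dW/8}$. Since $a^4=W^{-4/\eta}$, the right-hand side of (14) is again negative, for all $d>W$, once $R$ is large. By (1), $\varepsilon(\Pi)=0$.

*Tie support.* Let $|t|\le R$ and $|x-t|\le\Omega$. By lemma 2, the contribution of $\{\theta_i=\theta_j\}$ to $m(x)$ is at least
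$$\{1-o(1)\}(2\pi/\Omega)\phi_2(x_i-x_j)-O(e^{-R^2/8}).$$
Since $m=1+o(1)$ and $\log R=(4-3\eta)\Omega^2/2$,
$$q_R(\Pi)\ge\{1-o(1)\}\{(1-3\eta/4)\pi/\log R\}^{1/2}.$$
Let $R\to\infty$ and then $\eta\to0$. $\square$

## 6. Conclusions

A LIMDIR analysis pays for ties at a rate that is at least linear in the tie support. The unavoidable price is exponentially small in $q^{-2}$, and it has two regimes, which meet at $k=\exp\{3\pi/(4q^2)\}$. For larger $k$ the rigid lattice attains the optimal exponential rate. For fixed $k$, a drifting lattice with weak attraction quadruples the exponent.

The lattice priors give up one feature of the LIMDIR model: conditional on a partition, they do not reproduce the flat prior exactly. Their ties are best read as equality at a chosen resolution $2\pi/\Omega$. Our criterion is also a worst-case one, so it gives no credit for the gains that Dirichlet process rules can make when the means are strongly clustered.

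Several questions remain. We have not found the optimal excess risk at a fixed $q$, or the factor that is hidden in $\exp\{o(q^{-2})\}$. The prior in theorem 2 may depend on $k$, and the prior in theorem 3 depends on $R$. Neither is claimed to be admissible. The case of unknown variance is not covered.

## Appendix A

### A.1. Proof of lemma 2

Translate so that $c=0$, and apply (10) with $F(s)=s^r\phi_v(s)$. Fix an integer $N$ with $\eta(N-1)\ge4$.

Lift $\psi$ to a real-valued function and substitute $u=\{\psi(s)-\psi(0)\}/\Omega$. The derivatives of $F\{s(u)\}s'(u)$ up to order $N$ have bounded $L^1$ norms. Integration by parts shows that the $n$th term of (10) is $O(|n|^{-N})$. The terms with $|n|>W^{1/2}$ therefore sum to $O(W^{-(N-1)/2})=O(a^2)$.

For $0<|n|\le W^{1/2}$, the $l$th derivative of $\exp[\mathrm in\{\psi(s)-\Omega s\}]$ is $O(W^{-l/2})$. This function is thus a polynomial of degree below $N$, with bounded coefficients, plus $O(W^{-N/2}|s|^N)$. The remainders again contribute $O(a^2)$ in total. The polynomials contribute $O^*(a^v)$ in total, because
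$$\int s^l\phi_v(s)e^{\mathrm in\Omega s}\,ds=O\{(|n|\Omega)^la^{vn^2}\}.\qquad\square$$

### A.2. Proof of lemma 3

Fix all observations other than $X_i$ and $X_j$. Our bounds will be uniform in them. Put
$$x=X_i-t_i,\quad y=X_j-t_j,\quad u=\theta_i-t_i,\quad w=\theta_j-t_j,$$
and translate the measures in $u$ and $w$ accordingly. Then $x$ and $y$ are independent standard normal variables. Let $h(u,w)$ be $H$ divided by its value at $u=w=0$.

Let $\langle\cdot\rangle$ denote expectation over $\mu$ and the remaining means under the probability law proportional to
$$H|_{u=w=0}\prod_{l\ne i,j}\{\phi(X_l-\theta_l)\lambda_l(d\theta_l)\}\,P(d\mu).$$
Here $P$ is the law of $\mu$, and $\lambda_l$ is Lebesgue measure for $l\in S$ and $\mu$ otherwise. This law does not depend on $(x,y)$, and it is the same for $\Pi^S$ and $\Pi^{S\cup\{j\}}$.

*Polynomial approximation.* Each derivative of $\log h$ of order $r\ge1$ is $O(kJW^{1-r})=O(aW^{1-r})$. Since $aW\le1$, each derivative of $h$ of that order is $O(aW^{1-r}e^{|u|+|w|})$. Fix $N$ with $N\eta\ge4$, and let $\tilde h$ be the Taylor polynomial of $h$ at the origin of degree $N+2$. The coefficients of $\tilde h-1$ are $O(a)$, and
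$$|h-\tilde h|+|\partial_u^2(h-\tilde h)|\le Ca^5e^{2|u|+2|w|}.\tag{15}$$

Let $\nu_0$ be Lebesgue measure and $\nu_1=\zeta$. For $\alpha,\beta\in\{0,1\}$, define
$$f_{\alpha\beta}(x,y)=\Big\langle\iint\tilde h(u,w)\,\phi(x-u)\phi(y-w)\,\nu_\alpha(du)\,\nu_\beta(dw)\Big\rangle.$$
Define $n_{\alpha\beta}$ in the same way, with $\tilde h$ replaced by $\{(u-x)^2-1\}\tilde h-\partial_u^2\tilde h$. Integration by parts gives $n_{00}=n_{01}=0$.

*Oscillating factors.* Call a function of the form
$$z(x)=\int u^r\phi(x-u)\,\zeta(du)$$
a *wave*, allowing any translate of any realization of $\zeta$. Lemma 2 with $v=1$ gives $z(x)=O^*(a)(1+|x|)^r$.

A polynomial in $x$, of bounded degree and with bounded coefficients, multiplied by one or more waves has standard normal mean $O^*(a^2)$. With two or more waves this follows from the bound just given. With exactly one, integrate over $x$ first. The mean becomes the integral of a polynomial in $u$ against $\phi_2(u)\zeta(du)$, and lemma 2 applies with $v=2$.

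Each $f_{\alpha\beta}$ and $n_{\alpha\beta}$ is an average of sums of boundedly many terms. Each term is a monomial in $(x,y)$ with a bounded coefficient, times $\alpha$ waves in $x$ and $\beta$ waves in $y$. Thus, on the square $|x|,|y|\le3\Omega$,
$$f_{00}-1,\ f_{10},\ f_{01},\ n_{10}=O^*(a),\qquad f_{11},\ n_{11}=O^*(a^2).$$

*Comparison of the two posteriors.* On this square, (15) changes the numerator and denominator of each posterior mean by $O(a^5e^{12\Omega})=O(a^4)$. The difference between the two posterior means of $Y_i$ is therefore
$$\frac{n_{10}+n_{11}}{f_{00}+f_{10}+f_{01}+f_{11}}-\frac{n_{10}}{f_{00}+f_{10}}+O(a^4).$$
Expand both reciprocals about 1 to second order. The error is $O^*(a^4)$. The terms that involve only $n_{10}$, $f_{00}$ and $f_{10}$ cancel between the two ratios.

Every remaining term has at least one wave in $y$. It also has at least one wave in $x$, from the numerator. Write products of averages as averages over independent copies, and use the independence of $x$ and $y$. Each remaining term then has mean $O^*(a^2)\,O^*(a^2)=O^*(a^4)$ over the whole plane.

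Finally, the complement of the square has probability $O(a^9)$. There the exact posterior means are bounded, by (13), and the terms of the expansion grow at most polynomially. The complement therefore contributes $O^*(a^9)$. Averaging over the other observations completes the proof. $\square$
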